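\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\spn}{\mathrm{sp}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{Persistence in Nonparametric Reduced Rank Regression:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the excess risk theorem of Foygel, Horrell, Drton and Lafferty for
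additive models with $p$ covariates, $q$ responses and a functional nuclear norm
constraint. The theorem is false as stated: under its hypotheses, every
estimator in the model class can have excess risk bounded away from zero.
A corrected theorem is proved from H\"older's inequality and one elementary
maximal inequality, without covering numbers or chaining. It gives the original
statement when $p$ is bounded, and the original scaling for all $p$ and $q$ when
the constraint is summed over covariates. For the unchanged class with $q=1$ and
$p=\lfloor n^\gamma\rfloor$, the original statement is shown to be true for
$\gamma<1/4$ and false for $\gamma>1/4$.
\end{abstract}

\section{Introduction}

Multivariate regression seeks to predict a response $Y\in\R^q$ from a covariate
$X\in\R^p$, using $n$ independent copies of $(X,Y)$. A predictor $m$ is judged by
its risk
\[
R(m)=\E\|Y-m(X)\|_2^2 .
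\]
An estimator is called persistent over a class of predictors if its risk exceeds
the best risk in the class by $o_P(1)$. Here the dimensions, the class and the
distribution may all change with $n$.

For linear predictors, one way to limit the class is to bound the nuclear norm of
the coefficient matrix, as in \citet{Yuan07} and \citet{NW11}. \citet{FHDL}
carried this idea over to additive models. Their main statistical result,
Proposition~7.1, asserts that least squares is persistent over a class
$\cM(\beta_n)$ of smooth additive models with nuclear norm at most $\beta_n$,
whenever
\begin{equation}\label{eq:scaling}
\beta_n=o\left(\Bigl(\frac{n}{q+\log(pq)}\Bigr)^{1/4}\right).
\end{equation}
Their argument combines a trace inequality, a net of the sphere, the metric
entropy of Sobolev balls and an entropy integral. We know of no other proof, and
of no earlier correction.

The assertion cannot be proved at full strength, because it is false. It fails
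already for $q=1$, $\beta_n=1$ and $p=64n$, with independent uniform covariates.
In this paper we give a short proof of a corrected statement,
Proposition~\ref{prop:main}. The idea is that a Sobolev ball lies inside a
weighted $\ell_1$ ball of basis coefficients. The supremum over models then
reduces to a supremum over basis functions and their pairwise products, and a
weighted union bound controls it.

The ingredients come from earlier work. Proving persistence by H\"older's
inequality is the method of \citet{GR04}, which \citet{SpAM} extended to sparse
additive models. Our coefficient norm is that of the group lasso \citep{YL06}.
Bounds logarithmic in the number of kernels were obtained without covering
numbers by \citet{CMR10}. Closest to our argument is \citet{MP12}, who treat
countable dictionaries with square summable weights; see also \citet{MP13} for
trace norm constraints in Hilbert space. We replace the net of the sphere by an
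average over a Gaussian direction, a device used by \citet{HKZ12}.

Section~\ref{sec:norm} recalls the functional nuclear norm. It also gives brief
proofs, at full strength, of the other two propositions of \citet{FHDL}; the risk
analysis does not depend on them. The model classes are defined in
Section~\ref{sec:classes}. The short proof is in Section~\ref{sec:short}, and is
self-contained. Section~\ref{sec:sharp} widens the range of $p$ for the unchanged
class, using one published matrix inequality. The counterexamples are given in
Section~\ref{sec:examples}.

\section{The Functional Nuclear Norm and Its Subdifferential}
\label{sec:norm}

Let $F=[f_j^k(X_j)]$ be a $q\times p$ matrix of square integrable functions. Its
rows $f^1,\dots,f^q$ lie in the Hilbert space $\bigoplus_jL^2(X_j)$, and their
Gram matrix is $\E(FF^\top)$. Put
\[
\ip FG=\tr\E(FG^\top),\qquad \nn F_*=\tr\sqrt{\E(FF^\top)},\qquad
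\nn F_\spn=\|\E(FF^\top)\|_\spn^{1/2}.
\]
Write $\widetilde F=(\E(FF^\top))^{-1/2}F$, using the pseudo-inverse. The next
two results are Propositions~4.1 and~5.1 of \citet{FHDL}. For ordinary matrices
they are due to \citet{Watson92} and \citet{CCS10}.

\begin{proposition}
The subgradients of $\nn{\cdot}_*$ at $F$ are exactly the matrices
$\widetilde F+H$ with $\nn H_\spn\le1$, $\E(FH^\top)=0$ and $\E(FF^\top)H=0$ a.e.
\end{proposition}

\begin{proof}
Rotate $\R^q$ so that the rows of $F$ are orthogonal, with $f^1,\dots,f^r$ the
nonzero ones. If $\nn G_\spn\le1$, the rows of $G$ have norm at most one, so
$\ip FG\le\sum_k\|f^k\|=\nn F_*$. This inequality holds for every $F$, and it is
an equality exactly when
\begin{equation}\label{eq:rows}
g^k=f^k/\|f^k\|\quad\text{for all }k\le r.
\end{equation}
Hence $\nn G_\spn\le1$ and \eqref{eq:rows} make $G$ a subgradient. Conversely, if
$G$ is a subgradient, the positively homogeneous function
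$F'\mapsto\nn{F'}_*-\ip{F'}G$ is minimized at $F$. So it is nonnegative and
vanishes at $F$. Taking $F'=uu^\top G$ for unit vectors $u$ gives
$\|u^\top G\|^2\le\|u^\top G\|$. Thus $\nn G_\spn\le1$, and \eqref{eq:rows}
follows.

With $H=G-\widetilde F$, condition \eqref{eq:rows} reads $\E(FF^\top)H=0$. Given
this, the leading $r\times r$ block of $I-\E(GG^\top)$ is zero. Such a matrix is
positive semidefinite exactly when its off-diagonal block vanishes and its
remaining block is positive semidefinite. These are the conditions
$\E(FH^\top)=0$ and $\nn H_\spn\le1$.
\end{proof}

\begin{proposition}
Let $p=1$, $\lambda>0$ and $P=\E(Y\mid X)$, with spectral decomposition
$\E(PP^\top)=U\diag(\tau)U^\top$. Then
$M=U\diag([1-\lambda/\sqrt\tau]_+)U^\top P$ satisfies
$P-M\in\lambda\,\partial\nn M_*$, and minimizes
$\frac12\E\|Y-M(X)\|_2^2+\lambda\nn M_*$.
\end{proposition}

\begin{proof}
Rotate so that $U=I$. The rows of $G=(P-M)/\lambda$ are
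$P^k/\max(\lambda,\|P^k\|)$. They are orthogonal, have norm at most one, and
equal $M^k/\|M^k\|$ when $M^k\ne0$. By \eqref{eq:rows}, $G$ is a subgradient at
$M$. The convex quadratic term has gradient $M-P=-\lambda G$, so $M$ is a
minimizer.
\end{proof}

\section{Model Classes and Assumptions}
\label{sec:classes}

We use the assumptions of \citet[Section~7]{FHDL}, with their constants made
explicit. The covariate $X$ has an arbitrary distribution on $[0,1]^p$. With
$m_0(X)=\E(Y\mid X)$ and $W=Y-m_0(X)$, we assume
\begin{equation}\label{eq:noise}
\|m_0(X)\|_2\le\sigma,\qquad W\text{ is Gaussian},\qquad
\Cov(W)\preceq\sigma^2I_q .
\end{equation}
Independence of $W$ and $X$ is not required. For each $j$, let
$(\psi_{jk})_{k\ge0}$ be an orthonormal basis of $L^2[0,1]$ with
$|\psi_{jk}|\le b$. The uniformly bounded Sobolev functions of order two are
\[
\cH_j=\Bigl\{v=\sum_{k\ge0}\alpha_k\psi_{jk}\ :\
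\sum_kk^4\alpha_k^2\le K^2,\ \ \sup|v|\le K_0\Bigr\}.
\]
Set $\|v\|_{(j)}^2=\alpha_0^2+\sum_kk^4\alpha_k^2$. Since $|\alpha_0|\le\sup|v|$,
we have $\|v\|_{(j)}\le K_1:=(K^2+K_0^2)^{1/2}$ on $\cH_j$. The positive
constants $\sigma,b,K,K_0$ do not depend on $n$.

The class $\cM(\beta)$ of \citet{FHDL} consists of the matrices $M=UDV(X)^\top$
with the following properties. The matrix $U$ has orthonormal columns
$u_1,\dots,u_r$, and $D=\diag(d_s)$ is positive with $\nn M_*=\sum_sd_s\le\beta$.
The $p\times r$ matrix $V=[v_{js}(X_j)]$ has $v_{js}\in\cH_j$ and
$\E(V^\top V)=I_r$. We identify $M$ with its predictor
\begin{equation}\label{eq:model}
m(x)=M(x)\mathbf 1_p=\sum_{s=1}^rd_su_s\sum_{j=1}^pv_{js}(x_j).
\end{equation}
Our results and examples hold whether or not the $v_{js}(X_j)$ are also required
to have mean zero.

Two related classes will appear. The first, $\cM(\beta,S)$, adds the requirement
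\[
\sum_{j=1}^p\|v_{js}\|_{(j)}\le S\quad\text{for each }s.
\]
If each factor involves at most $t$ covariates, this holds with $S=K_1t$. In
particular, $\cM(\beta)=\cM(\beta,K_1p)$. The second, $\cM_1(\beta)$, corresponds
to the first penalty $\sum_j\nn{M_j}_*$ of \citet{FHDL}. Here each column has its
own decomposition $M_j=\sum_sd_{js}u_{js}v_{js}(x_j)$ of the above kind, and
$\sum_j\nn{M_j}_*=\sum_{j,s}d_{js}\le\beta$.

\section{Excess Risk Bounds}
\label{sec:risk}

Let $\widehat m$ be any minimizer of the empirical risk over a given class, and
let $\cE=R(\widehat m)-\inf R$ be its excess risk in that class. Write $\D(Z)$
for the sample mean of $Z$ minus its expectation. Dropping the term $\|Y\|_2^2$
changes neither $\widehat m$ nor $\cE$, so we work with
\[
R_c(m)=\E\bigl(\|m(X)\|_2^2-2Y^\top m(X)\bigr)
\]
and its sample version $\widehat R_c$. Since $\widehat m$ minimizes
$\widehat R_c$, we have $\cE\le2\sup|\widehat R_c-R_c|$.

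\subsection{The Short Proof}
\label{sec:short}

All the probability is in the following lemma.

\begin{lemma}\label{lem:max}
Let $Z\in\R^d$ satisfy $\E\cosh(u^\top Z)\le e^{\kappa^2\|u\|_2^2/2}$ for all
$u$. Let $(h_a)$ be countably many random variables, possibly dependent on $Z$,
with $|h_a|\le w_a$ for constants $w_a\in(0,1]$ such that $\sum_aw_a^2\le N$.
Then
\[
\E\sup_a\|\D(h_aZ)\|_2^2\le\frac{16\kappa^2}{n}\log\bigl(1+2^{d/2}N\bigr).
\]
\end{lemma}

\begin{proof}
Let $\xi=h_au^\top Z/n$, and let $\xi'$ be an independent copy. By convexity,
\[
\E e^{\xi-\E\xi}\le\E e^{\xi-\xi'}=\E\cosh(\xi-\xi')\le\E\cosh(2\xi)
\le\E\cosh(2w_au^\top Z/n).
\]
Multiplying over the sample gives
$\E e^{u^\top\D(h_aZ)}\le e^{2\kappa^2w_a^2\|u\|_2^2/n}$. Substitute
$u=\sqrt{n/8}\,g/(\kappa w_a)$ and average over $g\sim N(0,I_d)$. With
$t_a=n\|\D(h_aZ)\|_2^2/(16\kappa^2)$, this yields
\[
\E e^{t_a/w_a^2}\le\E e^{\|g\|_2^2/4}=2^{d/2}.
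\]
Convexity also gives $e^t\le1+w^2e^{t/w^2}$ for $0<w\le1$. Therefore
\[
e^{\E\sup_at_a}\le\E e^{\sup_at_a}\le1+\sum_aw_a^2\,\E e^{t_a/w_a^2}
\le1+2^{d/2}N.\qedhere
\]
\end{proof}

We now pass to coefficients. For $a=(j,k)$ define
\[
\phi_a(x)=\frac{\psi_{jk}(x_j)}{2b(k+1)},\qquad w_a=\frac1{2(k+1)},
\]
so that $|\phi_a|\le w_a$ and $\sum_aw_a^2\le p$. Consider the ball
\[
\cG(L)=\Bigl\{m=\sum_ac_a\phi_a\ :\ c_a\in\R^q,\ \sum_a\|c_a\|_2\le L\Bigr\}.
\]
By Cauchy--Schwarz, the coefficients of $v=\sum_k\alpha_k\psi_{jk}$ with respect
to the $\phi_a$ have $\ell_1$ norm
\begin{equation}\label{eq:l1}
2b\sum_k(k+1)|\alpha_k|
\le2b\Bigl(1+\sum_{k\ge1}\frac4{k^2}\Bigr)^{1/2}\|v\|_{(j)}\le6b\|v\|_{(j)} .
\end{equation}
The triangle inequality then gives
\begin{equation}\label{eq:incl}
\cM(\beta,S)\subseteq\cG(6bS\beta),\qquad\cM_1(\beta)\subseteq\cG(6bK_1\beta).
\end{equation}

For $m\in\cG(L)$, expand the square and apply H\"older's inequality:
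\begin{align}
|\widehat R_c(m)-R_c(m)|
&=\Bigl|\sum_{a,a'}c_a^\top c_{a'}\,\D(\phi_a\phi_{a'})
-2\sum_ac_a^\top\D(\phi_aY)\Bigr|\notag\\
&\le L^2\sup_{a,a'}|\D(\phi_a\phi_{a'})|+2L\sup_a\|\D(\phi_aY)\|_2 .
\label{eq:holder}
\end{align}
Lemma~\ref{lem:max} applies to the first supremum with $Z=1$, $d=\kappa=1$ and
$N=p^2$. It applies to the second with $Z=Y$, $d=q$, $\kappa=2\sigma$ and $N=p$,
because \eqref{eq:noise} gives
\[
\E\cosh(u^\top Y)\le\tfrac12\E\cosh(2u^\top m_0(X))+\tfrac12\E\cosh(2u^\top W)
\le e^{2\sigma^2\|u\|_2^2}.
\]
The two logarithms are at most $2(1+\log p)$ and $q+\log p$. So, over any
subclass of $\cG(L)$,
\begin{equation}\label{eq:bound}
\E\,\cE\le12L^2\sqrt{\frac{1+\log p}{n}}+32\sigma L\sqrt{\frac{q+\log p}{n}} .
\end{equation}

Finally, let $\rho=(q+\log(pq))/n$. To include the case $\rho>1$, note that
$\|m\|_2\le L$ implies $|R_c(m)|\le L^2+2\sigma L$, and hence
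$\cE\le2L^2+4\sigma L$. Together with \eqref{eq:bound}, this gives
\[
\E\,\cE\le(12L^2+32\sigma L)\min(1,\sqrt\rho)
\le12\bigl(L\rho^{1/4}\bigr)^2+32\sigma L\rho^{1/4}.
\]
In view of \eqref{eq:incl}, we have established the corrected theorem.

\begin{proposition}\label{prop:main}
Under the assumptions of Section~\ref{sec:classes}, every empirical risk
minimizer over a subclass of $\cG(L)$ satisfies \eqref{eq:bound}. Moreover,
$\cE\to0$ in mean, and so in probability, over each of the following classes:
\begin{enumerate}
\item[(a)] $\cM(\beta_n,S_n)$, for arbitrary $p$ and $q$, if $S_n\beta_n$
satisfies \eqref{eq:scaling} in place of $\beta_n$;
\item[(b)] $\cM_1(\beta_n)$, for arbitrary $p$ and $q$, if $\beta_n$ satisfies
\eqref{eq:scaling};
\item[(c)] the original class $\cM(\beta_n)$, for bounded $p$ and arbitrary $q$,
if $\beta_n$ satisfies \eqref{eq:scaling}.
\end{enumerate}
\end{proposition}

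The bound \eqref{eq:bound} is stronger than these conclusions require, since $q$
does not enter its quadratic term. For example, in case (c) it suffices that
$\beta_n=o(\min\{n^{1/4},(n/q)^{1/2}\})$.

\subsection{The Original Class with Many Covariates}
\label{sec:sharp}

For $\cM(\beta)$ itself, a Euclidean form of the argument allows larger $p$. Put
$L=6bK_1p\beta$ and $\Phi=Lp^{-1/2}(\phi_a(X))_a\in\ell_2$, so that
$\|\Phi\|_2\le L$. By \eqref{eq:model} and \eqref{eq:l1}, the coefficient matrix
$(c_a)$ of $m\in\cM(\beta)$ has Frobenius norm at most
$\sum_sd_s\cdot6bK_1\sqrt p\le L/\sqrt p$. Thus $m(X)=A\Phi$ with $\|A\|_F\le1$,
and
\[
|\widehat R_c(m)-R_c(m)|\le\|\D(\Phi\Phi^\top)\|_F+2\eta,\qquad
\eta:=\|\D(Y\Phi^\top)\|_F .
\]
Computing variances gives $\E\|\D(\Phi\Phi^\top)\|_F^2\le L^4/n$ and
$\E\eta^2\le L^2\E\|Y\|_2^2/n$. When $q=O(n)$, this already reproves case (c),
with \eqref{eq:noise} weakened to $\E\|Y\|_2^2=O(q)$.

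To improve the quadratic term we use \citet[Theorem~3.1(i)]{RV07}: there is an
absolute constant $C$ such that, if a random vector $\Psi$ in a Euclidean space
has $\|\Psi\|_2\le L$ and $\|\E\Psi\Psi^\top\|_\spn\le1$, then for $n\ge2$
\begin{equation}\label{eq:RV}
\E\|\D(\Psi\Psi^\top)\|_\spn\le CL\sqrt{(\log n)/n},
\end{equation}
provided the right side is less than one. The bound is free of the dimension, so
it extends to $\ell_2$ by coordinate projection and monotone convergence. We
apply it after the regularized whitening familiar from kernel ridge regression
\citep{CDV07}; see \citet{VZ20} for a related study of least squares over
Euclidean balls.

Let $\Sigma=\E\Phi\Phi^\top$, $\Psi=(I+\Sigma)^{-1/2}\Phi$ and
$\delta=\|\D(\Psi\Psi^\top)\|_\spn$. Then $\Psi$ meets both hypotheses, and
\[
\bigl|\D(\|m\|_2^2)\bigr|\le\delta\,\|A(I+\Sigma)^{1/2}\|_F^2
\le\delta\,(1+\E\|m\|_2^2).
\]
Since $2m_0^\top m\le\frac12\|m\|_2^2+2\sigma^2$, we have
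$\E\|m\|_2^2\le2R_c(m)+4\sigma^2$. Consequently, for all $m\in\cM(\beta)$,
\[
|\widehat R_c(m)-R_c(m)|\le2\delta R_c(m)+\Delta,\qquad
\Delta:=(1+4\sigma^2)\delta+2\eta .
\]
Let $R_*$ be the infimum of $R_c$ over $\cM(\beta)$. Shrinking $D$ toward zero
shows that $R_*\le0$. Comparing $\widehat m$ with each $m$ and taking the infimum
gives
\[
(1-2\delta)R_c(\widehat m)\le(1+2\delta)R_*+2\Delta\le(1-2\delta)R_*+2\Delta .
\]
Hence $\cE\le4\Delta$ whenever $\delta\le1/4$. Now use \eqref{eq:RV}, the bound
$\E\eta^2\le L^2\sigma^2(q+1)/n$, and Markov's inequality. The outcome is as
follows.

\begin{proposition}\label{prop:sharp}
Under the assumptions of Section~\ref{sec:classes}, every empirical risk
minimizer over $\cM(\beta_n)$ satisfies
\[
\cE=O_P\left(p\beta_n\sqrt{\frac{q+\log n}{n}}\right),
\]
provided this rate tends to zero. In particular, Proposition~7.1 of \citet{FHDL}
holds as stated whenever $p^4(q+\log^2n)=O(n)$.
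\end{proposition}

For the last assertion, note that \eqref{eq:scaling} implies $\beta_n^4=o(n/q)$,
and that $(q+\log n)^2/q\le2(q+\log^2n)$.

\section{Examples}
\label{sec:examples}

Both examples have $q=1$ and standard Gaussian noise independent of $X$. They use
the cosine basis $\psi_0=1$, $\psi_k(x)=\sqrt2\cos(\pi kx)$, and work for any
$K,K_0>0$.

\subsection{Independent Covariates}

Let $p=64n$ and $\beta_n=1$, so that \eqref{eq:scaling} holds. Let $X$ be uniform
on $[0,1]^p$. For $\theta\in\{-1,1\}^p$ set
\[
g_\theta(X)=\frac1{\sqrt p}\sum_{j=1}^p\theta_j\psi_1(X_j),\qquad
Y=\sin g_\theta(X)+W .
\]
Then \eqref{eq:noise} holds with $\sigma=1$. The variables $\psi_1(X_j)$ are
independent and symmetric, with variance $1$ and fourth moment $3/2$. Hence
$\E g_\theta^2=1$ and $\E g_\theta^4\le3$. For large $n$, the choice $r=1$,
$d_1=1/2$, $v_{j1}=\theta_j\psi_1/\sqrt p$ shows that $g_\theta/2\in\cM(1)$.
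Since $x\sin x\ge x^2-x^4/6$,
\begin{equation}\label{eq:oracle}
\inf_{\cM(1)}R_c\le\tfrac14-\E(g_\theta\sin g_\theta)\le-\tfrac14 .
\end{equation}

A fixed additive predictor does well for very few $\theta$. Write it as
$m=\mu+\sum_jm_j(X_j)$ with centered $m_j$, and let $s^2=\E m^2$. By symmetry,
$\E Y=0$ and $\E(Y\mid X_j)=\theta_jh(X_j)$, where
\[
h(x)=\sin\bigl(\psi_1(x)/\sqrt p\bigr)\,
\bigl(\E\cos(\psi_1(X_1)/\sqrt p)\bigr)^{p-1},\qquad\E h^2\le1/p .
\]
Thus $R_c(m)=s^2-2\sum_j\theta_jt_j$, where the numbers $t_j=\E(m_jh)$ do not
depend on $\theta$ and satisfy $\sum_jt_j^2\le s^2/p$. Because
$s^2-s/2\ge-1/16$, the inequality $R_c(m)<-1/16$ forces
$\sum_j\theta_jt_j>s/4$. For uniformly random $\theta$, Hoeffding's inequality
bounds the probability of this by $e^{-p/32}=e^{-2n}$.

A standard change of measure extends this to any additive estimator $\widehat m$.
Let $\PP$ be the joint law of a uniform $\theta$ and the sample. Let $\mathbb Q$
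be the same law with $Y=W$, under which $\widehat m$ is independent of $\theta$.
Let $\Omega$ be the set of pairs $(\theta,\text{sample})$ for which
$R_c(\widehat m)<-1/16$, with the risk computed under $\theta$. Then
$\mathbb Q(\Omega)\le e^{-2n}$. The Gaussian likelihood ratio satisfies
\[
\E_{\mathbb Q}\Bigl(\frac{d\PP}{d\mathbb Q}\Bigr)^2
=\E_\theta\bigl(\E_Xe^{\sin^2g_\theta(X)}\bigr)^n\le e^n ,
\]
so $\PP(\Omega)\le e^{-n/2}$ by Cauchy--Schwarz. The same bound must hold for
some fixed $\theta$. Comparison with \eqref{eq:oracle} gives the counterexample.

\begin{proposition}
In this model, for every estimator with values in $\cM(1)$ and every large $n$,
there is a $\theta$ for which the excess risk is at least $3/16$ with probability
at least $1-e^{-n/2}$. Hence Proposition~7.1 of \citet{FHDL} is false as stated.
\end{proposition}

The example also locates the error. The entropy integral in \citet{FHDL} charges
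$\log(pq)+K/\sqrt\epsilon$ for the choice of $V$. That is the entropy of a
\emph{union} of $pq$ Sobolev balls. But $V$ ranges within their \emph{product},
and all $2^p$ sign patterns above are admissible.

\subsection{Rare Covariate Values}

The second example shows that, for $q=1$, the condition of
Proposition~\ref{prop:sharp} is sharp up to the logarithm. Suppose that
$\beta_n\ge1$, $p\to\infty$ and $p\beta_n/\sqrt n\to\infty$. Let
$B\sim\mathrm{Bernoulli}(1/n)$, $T\sim\mathrm{Bernoulli}(1/2)$ and $Y\sim N(0,1)$
be independent. Put $\ell=\lfloor p/3\rfloor$. Let the first $\ell$ covariates
equal $B$, and let the others equal $T$. The variables $\zeta=1-nB$ and
$\omega=1-2T$ are centered, with variances $n-1$ and $1$.

Let $(\widehat\mu,\widehat\nu)$ be the least squares coefficients of $Y$ on
$(1,\omega)$. They are independent of the observations of $B$, and
$\sqrt n(\widehat\mu,\widehat\nu)$ converges in law to $N(0,I_2)$. With
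probability tending to $1/e$, every observed $B$ is zero and both values of $T$
occur. On that event,
\[
\widehat m=\widehat\mu\,\zeta+\widehat\nu\,\omega
\]
minimizes the empirical risk among all functions of $X$. Among centered additive
predictors it is the only minimizer.

To place $\widehat m$ in $\cM(\beta_n)$, take $r=1$ and $d_1=\beta_n$. Use each
of the three functions
\[
\frac{\widehat\mu}{\beta_n\ell}\,\zeta,\qquad
\Bigl(\frac{\widehat\nu}{2\beta_n\ell}+t\Bigr)\omega,\qquad
\Bigl(\frac{\widehat\nu}{2\beta_n\ell}-t\Bigr)\omega
\]
for $\ell$ of the $v_{j1}$, and set the rest to zero. The normalization
$\E(V^\top V)=1$ becomes
\[
\frac{(n-1)\widehat\mu^2+\widehat\nu^2/2}{\beta_n^2\ell}+2\ell t^2=1 .
\]
With probability tending to one, this has a solution $0\le t\le(2\ell)^{-1/2}$.
The values of the three functions at $0$ and $1$ are
$O_P(\sqrt n/(p\beta_n)+p^{-1/2})=o_P(1)$. Their interpolants of the form
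$\alpha_0+\alpha_1\psi_1$ therefore lie in $\cH_j$ with probability tending to
one.

Here $R_c(m)=\E m^2$ has infimum zero, so $\widehat m$ has excess risk at least
$(n-1)\widehat\mu^2$. For a minimizer chosen in this way,
\[
\liminf_{n\to\infty}\PP(\cE\ge1)\ge e^{-1}\,\PP(\chi_1^2\ge1)>0 .
\]
If $p=\lfloor n^\gamma\rfloor$ with $\gamma>1/4$, then $\beta_n=n^{1/4}/\log n$
satisfies both \eqref{eq:scaling} and, for large $n$, the conditions of this
example. Together with Proposition~\ref{prop:sharp}, this identifies the critical
exponent.

\begin{proposition}
For $q=1$ and $p=\lfloor n^\gamma\rfloor$, Proposition~7.1 of \citet{FHDL} is
true if $0\le\gamma<1/4$ and false if $\gamma>1/4$.
\end{proposition}

\section{Summary}

Persistence of constrained rank additive models follows from the inclusion
\eqref{eq:incl}, H\"older's inequality \eqref{eq:holder} and
Lemma~\ref{lem:max}. This recovers the scaling \eqref{eq:scaling} for the first
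penalty, for factors of bounded total smoothness, and for the original class with
bounded $p$. For the original class with unrestricted $p$, that scaling is not
sufficient. It remains sufficient when $p^4(q+\log^2n)=O(n)$, and for $q=1$ the
resulting exponent $1/4$ cannot be raised. We have not determined the exact range
of $p$ when $q$ grows with $n$.

\end{document}
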